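\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The de Haan--Resnick law for distances]{The de Haan--Resnick limit law for Euclidean distances forces an integer exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R_1\le R_2\le\cdots$ be the distances from one point of an independent sample in $\R^D$ to the others, the common law being assumed only to have no atoms. Then $\log(R_{k+1}/R_1)$ is a de Haan--Resnick statistic. For fixed $k$, we prove that after some rescaling it has the classical limit law, the maximum of $k$ exponential variables, if and only if the sampled law is asymptotically flat in measure. The scale constants then converge to the reciprocal of an integer. A finite sample version holds when the classical law is matched, over a range of sample sizes, with an error exponentially small in $D$. For flatness, an example shows that exponential accuracy is needed. The proofs rest on a characterization of regular variation in measure that is valid for arbitrary mixtures of independent samples.
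\end{abstract}

\maketitle

\section{Introduction and results}\label{sec1}

Power laws are fitted to the sizes of cities, and also to the probability of a small ball around a data point. In both cases one observes independent variables $X_1,\dots,X_n$ with distribution function $F$, and assumes that for some $c>0$
\begin{equation}
\lim_{y\to\infty}\frac{1-F(y+t)}{1-F(y)}=e^{-t/c},\qquad t\in\R. \tag{Ac}
\end{equation}
Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics, and put
\[
S_{n,k}=X_{n,n}-X_{n-k,n},\qquad T_n=S_{n,k}/\log k .
\]
De Haan and Resnick \cite{dHR} proposed $T_n$ as an estimator of $c$, for sequences such that
\begin{equation}
k=k(n)\to\infty,\qquad k/n\to0. \tag{K}
\end{equation}
Under a strengthening of (Ac) they obtained the Gumbel law $\Lambda$:
\begin{equation}\label{gumbel}
\frac{\log k}{c}\,(T_n-c)\to^d\Lambda .
\end{equation}
For fixed $k$ the corresponding statement is
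\begin{equation}\label{law}
S_{n,k}/a_n\to^d M,\qquad \PP(M\le y)=H(y):=(1-e^{-y})^k,\quad y\ge0 .
\end{equation}
It holds with $a_n=c$ under (Ac). Lo \cite{Lo} studied $T_n$ when (Ac) fails and $e^{X_1}$ lies in the Gumbel domain, in which case \eqref{law} holds with $a_n\to0$. His aim was to tell models apart by means of $T_n$. He also pointed out a weakness of this statistic. Consistency of Hill's estimator \cite{Hill} characterizes (Ac), by a theorem of Mason \cite{Mason}, but $T_n$ is consistent for a periodically perturbed tail that violates (Ac).

Such tails arise naturally from distances. Let $Z_0,\dots,Z_n$ be independent with law $\mu$ on $\R^D$, and let $R_j(z)$ be the Euclidean distance from a sample point $z$ to its $j$th nearest neighbour in the sample. Then
\begin{equation}\label{geo}
X_i=-\log|Z_i-Z_0|\qquad\text{gives}\qquad S_{n,k}=\log\frac{R_{k+1}(Z_0)}{R_1(Z_0)},
\end{equation}
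and $1/c$ plays the part of a dimension. Hill's estimator becomes that of Levina and Bickel \cite{LB}. The widely used method of Facco, d'Errico, Rodriguez and Laio \cite{Facco} consists in fitting \eqref{law}, with $k=1$, to the values of \eqref{geo} collected over all the sample points; see \cite{Denti} for other ranks. Limit theorems for statistics of this kind are known for densities on manifolds \cite{PY,Ong}. On the other hand, the Cantor measure produces oscillating tails like the one in Lo's remark. Del Amo, Datseris and Holland \cite{ADH} found the same failure of (Ac), mostly numerically, for several measures of non-integer dimension.

This leaves open which measures satisfy \eqref{law}. The law of \eqref{geo} is an average over the position of $Z_0$, and one could hope that the oscillations cancel in the average, so that \eqref{law} would hold with a fractional exponent. We show that this never happens, and we find all the atomless measures for which \eqref{law} holds. Section \ref{sec2} contains the proofs and Section \ref{sec3} the examples.

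We first fix some notation. By a \emph{mixture} we mean the following model: a parameter $x$ is drawn from a probability measure $\mu$, and given $x$ the $X_i$ are independent with a distribution function $F_x$ depending measurably on $x$. Limit laws always refer to the unconditional distribution. Put
\[
V_x(s)=\inf\{y:F_x(y)\ge1-e^{-s}\},\qquad s>0 .
\]
For a single $F_x$, condition (Ac) is equivalent to
\begin{equation}\label{Acm}
V_x(s+h)-V_x(s)\to ch\quad(s\to\infty),\qquad h\in\R .
\end{equation}
We say that \emph{(Ac) holds in measure} if \eqref{Acm} holds in $\mu$-measure for each $h$.

The model \eqref{geo} is a mixture with $x=Z_0$. If $B(x,r)$ is the closed ball, then
\[
V_x(s)=-\log\rho_x(e^{-s}),\qquad \rho_x(u)=\inf\{r:\mu(B(x,r))>u\}.
\]
The magnification of $\mu$ at $x$ and at mass $u$ is $\mu_{x,u}=u^{-1}\mu(x+\rho_x(u)\,\cdot\,)$. Let $\mathcal F_d$ be the set of Lebesgue measures on $d$-dimensional linear subspaces, normalized to give mass one to the unit ball. We call $\mu$ \emph{asymptotically flat of dimension $d$} if, for every open neighbourhood $\mathcal O$ of $\mathcal F_d$ in the vague topology,
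\[
\mu\{x:\mu_{x,u}\notin\mathcal O\}\to0\qquad(u\to0).
\]

\begin{theorem}\label{t1}
Let $\mu$ be an atomless probability measure on $\R^D$, and fix $k\ge1$. In the model \eqref{geo} the following are equivalent.
\begin{enumerate}
\item[(a)] \eqref{law} holds for some constants $a_n>0$.
\item[(b)] (Ac) holds in measure for some $c>0$.
\item[(c)] $\mu$ is asymptotically flat of some dimension $d\in\{1,\dots,D\}$.
\end{enumerate}
In that case $a_n\to c=1/d$.
\end{theorem}

Nothing is assumed about the constants $a_n$. In particular the regime $a_n\to0$ of \cite{Lo} cannot occur in this model.

For the finite sample version, put
\[
\Delta_n(a)=\sup_{y\ge0}|\PP(S_{n,k}\le ay)-H(y)|.
\]
Given a real number $d>0$, we measure flatness by the usual quantity
\[
\beta_\mu(x,r)^2=\inf_{E}\frac1{r^2\mu(B(x,r))}\int_{B(x,r)}\dist(y-x,E)^2\,\mu(dy)\le1,
\]
where $E$ runs over the linear subspaces of dimension at most $d$. Its average over points and scales is
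\[
I(u,\ell)=\frac1\ell\int_0^\ell\!\!\int\beta_\mu\big(x,e^{-h}\rho_x(u)\big)^2\,\mu(dx)\,dh .
\]

\begin{theorem}\label{t2}
(i) For $k\ge1$ and real $d>0$ there is a constant $C=C(d,k)$ with the following property. Let $\mu$ be an atomless probability measure on $\R^D$, let $0<\eps\le e^{-CD}$ and $N\ge(k+1)/\eps$, and suppose that in the model \eqref{geo}
\begin{equation}\label{plateau}
\Delta_n(1/d)\le\eps\qquad\text{for all }n\text{ with }\eps N\le n\le N/\eps .
\end{equation}
Then $d$ is an integer, and
\[
I(1/N,\ell)\le C\sqrt{D/\ell}\qquad\text{for }1\le\ell\le C^{-1}\log(1/\eps).
\]

(ii) There are absolute constants $C_0,\beta_0>0$ such that, for every $D\ge8$, some atomless $\mu$ on $\R^D$ has $\Delta_n(1/2)\le C_02^{-D/2}$ for all $n>k\ge1$, although, with $d=2$, one has $\beta_\mu(x,r)\ge\beta_0$ for all $x$ in the support and all $r\le1$.
\end{theorem}

The probabilistic half of the argument needs no geometry. It shows that the limit law of the statistic, unlike its consistency, is characteristic of (Ac), even after mixing.

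\begin{theorem}\label{t3}
Consider any mixture, and let $c>0$.

(i) For fixed $k\ge1$, $S_{n,k}\to^d cM$ if and only if (Ac) holds in measure.

(ii) \eqref{gumbel} holds for every sequence satisfying (K) if and only if $V_x(s)-cs$ converges in measure to a finite limit as $s\to\infty$.
\end{theorem}

The three corollaries concern the model \eqref{geo} with $\mu$ atomless. The first says that asymptotic flatness can be read from a single sequence of observations.

\begin{corollary}\label{c1}
Fix $k$. Let $\widehat H_n$ be the empirical distribution function of the numbers $\log(R_{k+1}(Z_i)/R_1(Z_i))$, $0\le i\le n$, and let
\[
\widehat\Delta_n=\inf_{a>0}\,\sup_{y\ge0}|\widehat H_n(ay)-H(y)|.
\]
If $\mu$ is asymptotically flat of some dimension, then $\widehat\Delta_n\to0$ almost surely. Otherwise $\limsup\widehat\Delta_n$ is almost surely a positive constant.
\end{corollary}

\begin{corollary}\label{c2}
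The Gumbel law \eqref{gumbel} holds for every sequence satisfying (K) if and only if $r^{-1/c}\mu(B(x,r))$ converges in measure, as $r\to0$, to a positive and finite limit. In that case $1/c$ is an integer and $\mu$ is asymptotically flat of dimension $1/c$.
\end{corollary}

\begin{corollary}\label{c3}
Suppose that $\rho_x(2u)/\rho_x(u)$ is bounded, uniformly for $x$ in the support and $u$ small. Suppose also that, on a set of positive measure, $\lim_{r\to0}\log\mu(B(x,r))/\log r$ exists and is not an integer. Then \eqref{law} fails for every $k$ and every choice of $a_n$. This applies whenever $\mu(B(x,r))\asymp r^\delta$, uniformly for $x$ in the support and $r\le1$, with $\delta$ not an integer.
\end{corollary}

\begin{remark}
For a single distribution function, converses of the type of Theorem \ref{t3}(i) go back to Smid and Stam \cite{SS} and Bingham and Teugels \cite{BT}. On the geometric side, Marstrand \cite{Mar} proved that if $r^{-d}\mu(B(x,r))$ has a positive and finite limit at almost every point, then $d$ is an integer. Preiss \cite{Pr} proved that $\mu$ is then rectifiable, and he also treated almost everywhere limits of ratios of masses of balls. Chousionis, Prat and Tolsa \cite{CPT} obtained an integrated form of Marstrand's theorem by compactness, with constants that are not explicit. These results start from information on the balls around individual points. Here we are given only one averaged law on the line, and the dependence on $D$ is explicit. The use of local barycentres and second moments in Lemma \ref{l4} follows Marstrand and Preiss. A rigidity theorem of Preiss is used in the proof of Theorem \ref{t1}, but not in those of Theorems \ref{t2} and \ref{t3}.
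\end{remark}

\section{Proofs of the results}\label{sec2}

We begin by deducing the corollaries from the theorems. We then prove Theorems \ref{t3}, \ref{t2}(i) and \ref{t1}, in that order. Theorem \ref{t2}(ii) is proved in Section \ref{sec3}. The letters $C$ and $b$ denote large and small positive constants, which may change from line to line.

\subsection{Proofs of the corollaries}
The first lemma is the cone argument of Stone \cite{Stone}. In a finite set of more than $m$ distinct points of $\R^D$, draw an arrow $z\to p$ when $0<|z-p|\le R_m(z)$.

\begin{lemma}\label{l1}
There is a partition of $\R^D\setminus\{0\}$ into $\omega=\omega(D)$ cones such that
\begin{equation}\label{cone}
|v-w|\le|v|-|w|/4
\end{equation}
whenever $v,w$ lie in the same cone and $|w|\le|v|$. Every point sends at least $m$ arrows and receives at most $\omega m$.
\end{lemma}

\begin{proof}
Choose cones in which $v\cdot w\ge\frac34|v||w|$. Then $|v-w|^2\le|v|^2-\frac12|v||w|$, which gives \eqref{cone}. Suppose that $z_1,\dots,z_i$ send arrows to $p$, that the vectors $z_j-p$ lie in one cone, and that $z_1$ is the farthest from $p$. Then $z_2,\dots,z_i$ are strictly closer to $z_1$ than $p$ is. Hence $i\le m$.
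\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
We have $\E\widehat H_n(y)=\PP(S_{n,k}\le y)$. By Lemma \ref{l1} with $m=k+1$, replacing one observation by an independent copy changes, almost surely, at most $2\omega(k+1)+1$ of the $n+1$ numbers. Azuma's inequality gives
\[
\PP\big(|\widehat H_n(y)-\E\widehat H_n(y)|>t\big)\le2e^{-bnt^2},
\]
and the same holds for left limits. Apply this at $O(1/t)$ quantiles of $S_{n,k}$. By the Borel--Cantelli lemma, $\sup_y|\widehat H_n(y)-\E\widehat H_n(y)|\to0$ almost surely. Hence $\widehat\Delta_n-\inf_a\Delta_n(a)\to0$ almost surely. Since $H$ is continuous, condition (a) of Theorem \ref{t1} means that $\inf_a\Delta_n(a)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
The condition in Theorem \ref{t3}(ii) says that $u^{-c}\rho_x(u)$ converges in measure to a limit in $(0,\infty)$. The monotone functions $\rho_x$ and $r\mapsto\mu(B(x,r))$ are inverse to each other, so this is equivalent to the stated condition. It implies (Ac) in measure, and Theorem \ref{t1} applies.
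\end{proof}

\begin{proof}[Proof of Corollary \ref{c3}]
If \eqref{law} held, then $V_x(s+\log2)-V_x(s)$ would tend to $(\log2)/d$ in measure, for an integer $d$. These increments are bounded, so they would converge in $L^1(\mu)$. Summing them gives $V_x(s)/s\to1/d$ in measure. But $V_x(s)/s\to1/\delta$ at every point where the limit in the statement equals $\delta$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
In this subsection the mixture is arbitrary, and we write $V$ for the random function $V_x$. If $U_{1,n}\le\dots\le U_{n,n}$ are uniform order statistics independent of $x$, we may take
\begin{equation}\label{rep}
X_{n-j+1,n}=V(-\log U_{j,n}).
\end{equation}
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process independent of $x$. For fixed $k$ put $G=-\log\Gamma_{k+1}$ and $M=\log(\Gamma_{k+1}/\Gamma_1)$. These variables are independent, their tails decrease at least exponentially, and $M$ has distribution function $H$. Define
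\[
S(s)=V(s+G+M)-V(s+G)
\]
if $s+G>0$, and $S(s)=0$ otherwise. The number $N_s$ of points $\Gamma_j<e^s$ is Poisson with mean $e^s$. Given $N_s=n>k$, the variable $S(s)$ has the law of $S_{n,k}$. Put
\[
\delta(s,a)=\sup_{y\ge0}|\PP(S(s)\le ay)-H(y)|.
\]
The next lemma passes from closeness in law to closeness in probability.

\begin{lemma}\label{l2}
Let $J,L\ge1$ and $s_0\ge L+2$. Let $A:\R\to[1/J,J]$ be measurable, with $\delta(s,A(s))\le e^{-L}$ for $|s-s_0|\le L$. Then
\begin{multline*}
C^{-1}\,\E\big[\min(1,|S(s_0)-A(s_0)M|)^2;\ 1\le M\le5\big]\\
\le A(s_0)-\E A(s_0+M)+Ce^{-bL},
\end{multline*}
where $b$ and $C$ depend only on $k$ and $J$.
\end{lemma}

\begin{proof}
Since no moments are assumed, we first truncate $V$. For an integer $j$ with $|j|\le L$, call the interval $[s_0+j,s_0+j+1]$ \emph{kept} if the increment of $V$ over it is at most $JL$. The event $\{-1\le G\le0,\ G+M\ge1\}$ is independent of $x$ and has positive probability. On this event, $S(s_0+j)$ is at least the increment in question. Also $\PP(S(s_0+j)>JL)\le(k+1)e^{-L}$. So all these intervals are kept, except with probability at most $CLe^{-L}$.

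Let $\widetilde V$ be a nondecreasing function on $\R$ which has the same increments as $V$ within each kept interval, and is constant on every other interval $[s_0+j,s_0+j+1]$, $j\in\mathbb Z$. Put $\widetilde S(s)=\widetilde V(s+G+M)-\widetilde V(s+G)$. Then
\begin{equation}\label{trunc}
0\le\widetilde S(s)\le JL(M+2)\quad\text{for all }s,
\end{equation}
and, for $|s-s_0|\le L/2$,
\begin{equation}\label{same}
\PP(\widetilde S(s)\ne S(s))\le CLe^{-L}+\PP(|G|+M>L/2-1)\le Ce^{-bL}.
\end{equation}
For these $s$, the distribution functions of $\widetilde S(s)/A(s)$ and $M$ differ at $y$ by at most $C\min(e^{-bL},e^{-y/(J^2L)})$. Integrating by parts, and decreasing $b$, we get
\begin{equation}\label{mom}
\E\Phi\big(\widetilde S(s)/A(s)\big)=\E\Phi(M)+O(e^{-bL})
\end{equation}
for every $C^1$ function $\Phi$ with $|\Phi'(y)|\le k(1+y)$.

Let $p=H'$ be the density of $M$, and define
\[
f(y)=\frac{(p*p)(y)}{p(y)}=k\int_0^y\Big[(1-e^{-t})\Big(1-\frac{e^t-1}{e^y-1}\Big)\Big]^{k-1}dt .
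\]
This formula shows that $0\le f(y)\le ky$ and that $f'$ is continuous and positive on $(0,\infty)$. Weighting by $f(M)$ replaces $M$ by $M+M'$, where $M'$ is an independent copy of $M$. Hence $\E[f(M)M]=2\E M$, and
\begin{align*}
\E[f(M)\widetilde S(s_0)]&=\E\big[\widetilde V(s_0+G+M'+M)-\widetilde V(s_0+G)\big]\\
&=\E\widetilde S(s_0)+\E\widetilde S(s_0+M')\\
&=\big(A(s_0)+\E A(s_0+M)\big)\,\E M+O(e^{-bL}).
\end{align*}
In the last step we used \eqref{mom} with $\Phi(y)=y$, and \eqref{trunc} on the event $M'>L/2$.

Now take $\Phi(y)=\int_0^yf$ and $Y=\widetilde S(s_0)/A(s_0)$. By \eqref{mom} and the last display,
\[
\E\big[\Phi(Y)-\Phi(M)-f(M)(Y-M)\big]=\Big(1-\frac{\E A(s_0+M)}{A(s_0)}\Big)\E M+O(e^{-bL}).
\]
The bracket on the left is nonnegative, since $\Phi$ is convex. When $1\le M\le5$ it is at least $C^{-1}\min(1,|Y-M|)^2$, since $f'$ is bounded below on $[1/2,6]$. The lemma follows from this and \eqref{same}.
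\end{proof}

Fix $c>0$. For $0<u<\tau<1$, say that $\mathcal R(u,\tau)$ holds if there is a measurable set $\Omega$ with $\mu(\Omega)\ge1-\tau$ such that, with $s=\log(1/u)$,
\[
|V_x(s+h)-V_x(s)-ch|\le\tau\qquad\text{for }x\in\Omega,\ |h|\le\log(1/\tau).
\]
As $V_x$ is monotone, (Ac) holds in measure if and only if, for each $\tau$, $\mathcal R(u,\tau)$ holds for all small $u$.

\begin{lemma}\label{l3}
Let $d=1/c$. There are $b,\eps_0>0$, depending only on $k$ and $c$, such that \eqref{plateau}, with $\eps\le\eps_0$ and real $N\ge(k+1)/\eps$, implies $\mathcal R(1/N,\eps^b)$.
\end{lemma}

\begin{proof}
Put $L=\frac14\log(1/\eps)$ and $W(s)=V(s)-cs$. If $|s-\log N|\le2L$, Chebyshev's inequality shows that $N_s\in[\eps N,N/\eps]$ with probability at least $1-4\sqrt\eps$. Thus $\delta(s,c)\le\eps+4\sqrt\eps\le e^{-L}$. So Lemma \ref{l2} applies, with $A\equiv c$, at every $s$ with $|s-\log N|\le L$. The density of $(G,G+M)$ is bounded below on $[-1,2]\times[3,4]$. Therefore
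\[
\E\int_{-1}^2\!\int_3^4\min(1,|W(s+v)-W(s+w)|)^2\,dw\,dv\le Ce^{-bL}.
\]
By the triangle inequality, the same bound holds for the integral over $[-1,2]^2$.

Let $0<\sigma\le\min(1,c)$, and suppose that $W(s+v)-W(s+w)>\sigma$ for some $v,w\in[0,1]$. Since $V$ is nondecreasing,
\[
W(s+v+t)-W(s+w-t')>\sigma/2\qquad\text{for }0\le t,t'\le\sigma/(4c).
\]
The integral over $[-1,2]^2$ is then at least $\sigma^4/(64c^2)$. Hence the oscillation of $W$ on $[s,s+1]$ exceeds $\sigma$ with probability at most $Ce^{-bL}\sigma^{-4}$. Take $\sigma=e^{-bL/5}$ and sum over consecutive unit intervals. Outside a set of measure $CL\sigma$, the oscillation of $W$ on $[\log N-L,\log N+L]$ is at most $CL\sigma$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of part (i) of Theorem \ref{t3}]
If $S_{n,k}\to^d cM$, then $\Delta_n(c)\to0$, and Lemma \ref{l3} gives (Ac) in measure. Conversely, assume (Ac) in measure. The variables $\log(nU_{1,n})$ and $\log(nU_{k+1,n})$ are tight, so \eqref{rep} gives $S_{n,k}=c\log(U_{k+1,n}/U_{1,n})+o_P(1)$. The logarithm has distribution function $H$.
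\end{proof}

\begin{proof}[Proof of part (ii) of Theorem \ref{t3}]
With $W(s)=V(s)-cs$ and $Y_j=-\log U_{j,n}$,
\[
S_{n,k}-c\log k=W(Y_1)-W(Y_{k+1})+c\,(Y_1-Y_{k+1}-\log k).
\]
Under (K) the last parenthesis tends in law to $\Lambda$. The variables $Y_1$ and $Y_{k+1}$ are independent of $x$ and tend to infinity in probability. So the condition is sufficient.

Conversely, the hypothesis implies that \eqref{gumbel} holds whenever $k$ and $n/k$ both tend to infinity. Let $\xi$ have law $\Lambda$ and be independent of $x$. Write $\pi$ for the bounded Lipschitz distance between the laws of two variables. By Fubini's theorem, almost every $t>0$ is almost surely a continuity point of $V$. We restrict $t$ to such values.

Fix $t$, take $n=\lfloor e^s\rfloor$ and $k=\lfloor ne^{-t}\rfloor$, and let $s\to\infty$. Then $V(Y_{k+1})\to V(t)$ in probability, $\log k-(s-t)\to0$, and the law of $Y_1-s$ tends to $\Lambda$ in total variation. Consequently
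\[
\lim_{t\to\infty}\limsup_{s\to\infty}\pi\big(W(s+\xi)-W(t)+c\xi,\ c\xi\big)=0 .
\]
We may replace $s$ by an independent variable $\zeta_m$, uniform on $[m,2m]$, and let $m\to\infty$. The total variation distance between $(\zeta_m+\xi,\xi)$ and $(\zeta_m,\xi)$ tends to zero. Hence
\[
\lim_{t\to\infty}\limsup_{m\to\infty}\pi\big(W(\zeta_m)-W(t)+c\xi,\ c\xi\big)=0 .
\]
Here $\xi$ is independent of $W(\zeta_m)-W(t)$, and its characteristic function has no zeros. Given $t_j,t_j'\to\infty$, we can therefore choose $m_j$ so large that both $W(\zeta_{m_j})-W(t_j)$ and $W(\zeta_{m_j})-W(t_j')$ tend to zero in probability. Thus $W(t)$ is Cauchy in measure. The monotonicity of $V$ removes the restriction on $t$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}(i)}
We return to the model \eqref{geo}. Since $\mu$ has no atoms, $0<\rho_x(u)<\infty$ for $0<u<1$. Moreover $|\rho_x(u)-\rho_y(u)|\le|x-y|$.

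\begin{lemma}\label{l4}
Let $d=1/c$. There are $\tau_0,b,C>0$, depending only on $d$, such that the following holds. If $\mathcal R(u,\tau)$ is satisfied with $\tau\le\tau_0$, and $1\le\ell\le b\log(1/\tau)$, then
\[
I(u,\ell)\le C\sqrt{D/\ell}.
\]
If in addition $d$ is not an integer, then $I(u,\ell)\ge1/C$.
\end{lemma}

\begin{proof}
No constant in this proof depends on $D$. Write $\rho_x=\rho_x(u)$, $q=\lfloor d\rfloor$ and $\theta=\tau^{\min(1,c)/2}$. We choose $b$ so that the condition on $\ell$ reads
\begin{equation}\label{theta}
\theta\le e^{-(d+2)\ell}.
\end{equation}

\emph{Step 1: masses of balls.} For $y\in\Omega$ and $\tau\le v\le1/\tau$ we have $\rho_y(vu)=v^c\rho_y(1+O(\tau))$. Let $x,y\in\Omega$ with $|x-y|\le\rho_x/\theta$. The Lipschitz property at mass $u/\tau$ gives $\rho_y/\rho_x=1+O(\tau+\tau^c/\theta)$. Inverting $\rho_y(\cdot)$, we obtain
\begin{equation}\label{balls}
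\rho_y=\rho_x(1+O(\theta)),\qquad \mu(B(y,t\rho_x))=ut^d(1+O(\theta))\quad(\theta\le t\le1/\theta).
\end{equation}
Next, for every Borel function $\varphi\ge0$ and $\theta\le t\le1/(3\theta)$,
\begin{equation}\label{transport}
\int_\Omega\frac1{ut^d}\int_{B(x,t\rho_x)}\varphi(y)\,\mu(dy)\,\mu(dx)\le C\int\varphi\,d\mu .
\end{equation}
To see this, fix $y$ and $m$, and consider the set of $x\in\Omega$ with $|x-y|\le t\rho_x\le m$. If it is not empty, choose in it a point $x_0$ at which $\rho_x$ is at least half its supremum over the set. The set lies in $B(x_0,3t\rho_{x_0})$, so its measure is at most $Cut^d$. Let $m\to\infty$ and apply Fubini's theorem.

In particular, the set
\[
\Omega'=\{x\in\Omega:\mu(B(x,\rho_x)\setminus\Omega)\le\theta u\}
\]
has measure at least $1-C\tau/\theta\ge1-C\theta$.

\emph{Step 2: smoothing.} Let $\phi(v)=(1-v)_+^4$. For $x\in\Omega$ and $0\le h\le\ell$, put $r=e^{-h}\rho_x$ and
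\begin{gather*}
\nu_{x,h}=\frac{\mu(x+r\,\cdot\,)}{ue^{-dh}},\qquad \psi(z)=\int\phi(|w-z|^2)\,\nu_{x,h}(dw),\\
g(x,h)=\nabla\psi(0)=-2\int\phi'(|w|^2)\,w\,\nu_{x,h}(dw).
\end{gather*}
Since $\nu_{x,h}(B(0,2))\le C$, the derivatives of $\psi$ of order at most three are bounded by $C$ on the unit ball, in operator norm.

Call $z$ \emph{good} if $|z|\le1$ and $x+rz\in\Omega$. If $x\in\Omega'$, the points of the unit ball that are not good have $\nu_{x,h}$-mass at most
\begin{equation}\label{bad}
\theta e^{d\ell}\le\theta^{2/(d+2)}\le e^{-2\ell}.
\end{equation}
For good $z$, \eqref{balls} gives $\nu_{x,h}(B(z,t))=t^d(1+O(\theta))$ when $\theta e^\ell\le t\le2$. Note that $\theta e^\ell\le\sqrt\theta$ by \eqref{theta}. Since
\[
\psi(z)=-\int_0^12t\,\phi'(t^2)\,\nu_{x,h}(B(z,t))\,dt,
\]
we get the first of the estimates
\begin{equation}\label{psi}
|\psi(z)-\psi(0)|\le C\theta,\qquad|\nabla\psi(z)-g(x+rz,h)|\le C\theta\qquad(z\text{ good}).
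\end{equation}
For the second, put $y=x+rz$. The two vectors are given by the same integral around $y$, taken with the radii $r$ and $e^{-h}\rho_y=r(1+O(\theta))$.

\emph{Step 3: gradients at different scales are almost orthogonal.} Let $x\in\Omega'$, $0\le h\le h'\le\ell$ and $\lambda=e^{h-h'}$. Then $\theta\le\lambda^2$. If $w$ is good at level $h'$, then $\lambda w$ is good at level $h$. Taylor's formula and \eqref{psi} give $|g(x,h)\cdot\lambda w|\le C\lambda^2$. We insert this in the integral defining $g(x,h')$, and use \eqref{bad} for the other points $w$. The result is
\[
|g(x,h)\cdot g(x,h')|\le Ce^{-|h-h'|}.
\]
By Schur's test, the operator on $L^2[0,\ell]$ with kernel $g(x,h)\cdot g(x,h')$ has norm at most $C$. It is nonnegative and its rank is at most $D$. Taking its trace, we get $\int_0^\ell|g(x,h)|^2dh\le CD$. As $g$ is bounded and $\ell\,\mu(\Omega\setminus\Omega')\le C$, it follows that
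\begin{equation}\label{energy}
\int_0^\ell\!\int_\Omega|g(x,h)|^2\,\mu(dx)\,dh\le CD .
\end{equation}

\emph{Step 4: the Hessian.} We have $\nabla^2\psi(0)=\Sigma-\alpha\,\mathrm{Id}$, where
\[
\Sigma=4\int\phi''(|w|^2)\,ww^{T}\,\nu_{x,h}(dw)\ge0,\qquad\alpha=-2\int\phi'(|w|^2)\,\nu_{x,h}(dw).
\]
As $\tau\to0$, uniformly in everything else,
\[
\alpha\to\alpha_0=-d\int_0^1\phi'(v)v^{d/2-1}dv>0,\qquad \tr\Sigma\to2d\int_0^1\phi''(v)v^{d/2}dv=d\alpha_0 .
\]
Let $E$ be spanned by eigenvectors for the $\min(q,D)$ largest eigenvalues of $\Sigma$. The other eigenvalues are at most $\tr\Sigma/(q+1)$. Because $d<q+1$, they are at most $\alpha-1/C$ when $\tau_0$ is small. Hence $\dist(z,E)\le C|\nabla^2\psi(0)z|$ for all $z$. Taylor's formula for $\nabla\psi$ and \eqref{psi} now give
\begin{equation}\label{plane}
\dist(z,E)\le C\big(|g(x,h)|+|g(x+rz,h)|+\theta+|z|^2\big)\qquad(z\text{ good}).
\end{equation}

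\emph{Step 5: the upper bound.} Since $\beta_\mu\le1$, we may assume $\ell\ge D$. Put $\kappa=(D/\ell)^{1/4}$ and $h_0=\log(1/\kappa)$. Then $\theta\le e^{-2\ell}\le\kappa^2$. For $x\in\Omega'$ and $0\le h\le\ell-h_0$, we apply \eqref{plane} to $|z|\le\kappa$, and \eqref{bad} at level $h+h_0$. This gives
\[
\beta_\mu(x,\kappa r)^2\le\frac C{\kappa^2}\Big(|g(x,h)|^2+\frac1{u(\kappa e^{-h})^d}\int_{B(x,\kappa r)\cap\Omega}|g(y,h)|^2\mu(dy)\Big)+C\kappa^2 .
\]
Integrate in $x$ using \eqref{transport}, and then in $h$ using \eqref{energy}. We obtain
\[
I(u,\ell)\le\frac{h_0}\ell+C\theta+\frac{CD}{\kappa^2\ell}+C\kappa^2\le C\sqrt{D/\ell}.
\]

\emph{Step 6: the lower bound.} Suppose that $d>q$. Let $x\in\Omega'$, $0\le h\le\ell$ and $\sqrt\theta\le\eta\le1/2$. Let $E$ be any subspace of dimension at most $q$. The points of the unit ball within distance $\eta$ of $E$ are covered by $(3/\eta)^q$ balls of radius $2\eta$. A ball of this family that contains a good point lies within distance $4\eta$ of that point, so its $\nu_{x,h}$-mass is at most $C\eta^d$. By \eqref{bad}, the points in question have total mass at most $C\eta^{d-q}+\theta^{2/(d+2)}$. Choose $\eta$, and then $\tau_0$, so that this is less than half of $\nu_{x,h}(B(0,1))=1+O(\theta)$. Then $\beta_\mu(x,r)^2\ge\eta^2/2$, and so $I(u,\ell)\ge\eta^2/4$.
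\end{proof}

\begin{proof}[Proof of part (i) of Theorem \ref{t2}]
For small $\eps$, Lemma \ref{l3} shows that Lemma \ref{l4} applies with $u=1/N$ and $1\le\ell\le b\log(1/\eps)$, where $b=b(d,k)$. This gives the bound on $I$. If $d$ is not an integer, the two bounds at $\ell=b\log(1/\eps)$ give $\log(1/\eps)\le C'D$, with $C'=C'(d,k)$. This is excluded when $C>C'$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
One more lemma is needed, to control the norming constants.

\begin{lemma}\label{l5}
If \eqref{law} holds in the model \eqref{geo}, then
\[
0<\liminf a_n\le\limsup a_n<\infty .
\]
\end{lemma}

\begin{proof}
For fixed $j$, the law of $(nU_{j,n},nU_{j+k,n})$ tends in total variation to that of $(\Gamma_j,\Gamma_{j+k})$. The latter is absolutely continuous with respect to the law of $(\Gamma_1,\Gamma_{k+1})$. These pairs are independent of $x$. So events determined by $x$ and the pair, whose probabilities tend to zero for $j=1$, have probabilities tending to zero for every $j$. By \eqref{rep} and \eqref{law}, it follows that $a_n^{-1}\log(R_{j+k}(Z_0)/R_j(Z_0))$ is asymptotically bounded away from $0$ and $\infty$ in probability.

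Put $m=2\omega(k+2)+3k$. Call a sample point $z$ \emph{ordinary} if
\[
a_n/J\le\log\frac{R_{j+k}(z)}{R_j(z)}\le Ja_n\qquad(1\le j\le m).
\]
We can fix $J$ so that, for all large $n$, $Z_0$ fails to be ordinary with probability less than $1/(4\omega m)$. By exchangeability, there is then a configuration of $n+1$ distinct points in which the proportion of points that are not ordinary is less than $1/(4\omega m)$. We work in this configuration, with the arrows of Lemma \ref{l1}.

\emph{Lower bound.} At least half of the points are ordinary, so some point $p$ receives at least $m/2$ arrows from ordinary points. Among these there are $z_1,\dots,z_{k+2}$ for which the vectors $z_i-p$ lie in one cone. Order them so that $r_i=|z_i-p|$ is nonincreasing. For $i=1,2$, by \eqref{cone},
\[
e^{-mJa_n}r_i\le e^{-mJa_n}R_m(z_i)\le R_1(z_i)\le r_i-r_{i+1}/4 .
\]
Hence $r_{i+1}\le4mJa_nr_i$, and so $r_3\le(4mJa_n)^2r_1$. The $k+1$ points $p,z_3,\dots,z_{k+2}$ lie at distances from $z_1$ in $[r_1-r_3,r_1]$, and $r_1\le R_m(z_1)$. So $R_j(z_1)$ and $R_{j+k}(z_1)$ both lie in this interval for some $j\le m$. As $z_1$ is ordinary,
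\[
1-(4mJa_n)^2\le e^{-a_n/J}.
\]
This is false when $a_n$ is small.

\emph{Upper bound.} At most a quarter of the points send an arrow to a point that is not ordinary. So there are ordinary points $z,z'$ with $|z-z'|=R_{2k}(z)=:r$. Suppose that $e^{a_n/J}\ge4$. Then $R_k(z)\le r/4$ and $R_{3k}(z)\ge4r$. The point $z$ and its $k$ nearest neighbours lie at distances from $z'$ in $[3r/4,5r/4]$. The ball $B(z',2r)\subset B(z,3r)$ contains at most $3k$ sample points. Hence $R_{j+k}(z')/R_j(z')\le5/3$ for some $j\le3k$. This is impossible, since $z'$ is ordinary.
\end{proof}

\begin{proof}[Proof that (a) implies (b), and that $a_n\to c$]
If $n'/n\to1$, then $(nU_{1,n'},nU_{k+1,n'})$ tends to $(\Gamma_1,\Gamma_{k+1})$ in total variation. So the total variation distance between $S_{n,k}$ and $S_{n',k}$ tends to zero, and $a_{n'}/a_n\to1$.

Put $A(s)=a_{\lfloor e^s\rfloor}$ for large $s$, and $A(s)=1$ otherwise. By Lemma \ref{l5}, $A$ is bounded away from $0$ and $\infty$. By the previous paragraph, $\delta(s,A(s))\to0$, and $A(s')-A(s)\to0$ when $s\to\infty$ and $s'-s\to0$. Thus every sequence $s_j\to\infty$ has a subsequence along which $A(s_j+\cdot)$ converges locally uniformly to a bounded continuous function. Define
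\[
\bar A(s)=\frac1{\E M}\,\E\int_s^{s+M}A(t)\,dt .
\]
This function is Lipschitz. By Lemma \ref{l2}, in which $L$ may be taken arbitrarily large,
\begin{equation}\label{slope}
\bar A'(s)=\frac{\E A(s+M)-A(s)}{\E M}\le o(1)\qquad(\text{almost every }s\to\infty).
\end{equation}

We claim that if $s_j\to\infty$ and $\bar A(s_j+\cdot)$ tends locally uniformly to a constant $c$, then so does $A(s_j+\cdot)$, and $1/c$ is an integer. Indeed, any limit $A_\infty$ of $A(s_j+\cdot)$ satisfies $\E A_\infty(s+M)=A_\infty(s)$. Bounded continuous solutions of this equation are constant, by the Choquet--Deny theorem \cite{CD}, since $M$ has a density. So $A_\infty\equiv c$. It follows that, for every $\eps>0$, \eqref{plateau} holds with $d=1/c$, $N=e^{s_j}$ and $j$ large. Theorem \ref{t2}(i) completes the proof of the claim.

Suppose that $\bar A$ has no limit. Then it crosses upwards, infinitely often, an interval $[c_1,c_2]$ with $c_1<c_2$ that contains no reciprocal of an integer. Choose intervals $[t_j,t_j']$, with $t_j\to\infty$, on which $\bar A$ goes from $c_1$ to $c_2$ without leaving $[c_1,c_2]$. By \eqref{slope}, $t_j'-t_j\to\infty$ and
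\[
\int_{t_j}^{t_j'}|\bar A'|\le2\int_{t_j}^{t_j'}(\bar A')_+=o(t_j'-t_j).
\]
So there are subintervals, of lengths tending to infinity, on which the oscillation of $\bar A$ tends to zero. A subsequence of their midpoints contradicts the claim.

Thus $\bar A$ has a limit $c>0$, and the claim gives $a_n\to c$. Theorem \ref{t3}(i) now gives (b).
\end{proof}

\begin{proof}[Proof that (b) implies (c), with $d=1/c$]
Property $\mathcal R(u,\tau)$ holds with $\tau$ arbitrarily small. By Lemma \ref{l4}, $d$ is an integer and
\begin{equation}\label{Ilim}
\limsup_{u\to0}I(u,\ell)\le C\sqrt{D/\ell}\qquad(\ell\ge1).
\end{equation}
It remains to pass from an average over scales to every scale.

Let $\mathcal U$ be the set of Radon measures $\nu$ on $\R^D$ whose support contains $0$, and for which $\nu(B(z,t))=t^d$ for all $z$ in the support and all $t>0$. It is vaguely compact. We use the following theorem of Preiss \cite[Section 3]{Pr}; see also \cite[Chapter 6]{DL}.

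\smallskip
\emph{For $\nu\in\mathcal U$, the measures $t^{-d}\nu(t\,\cdot\,)$ converge vaguely, as $t\to\infty$, to a measure $\nu_\infty\in\mathcal U$. If $\nu_\infty\in\mathcal F_d$, then $\nu\in\mathcal F_d$.}
\smallskip

Let $u_j\to0$. Passing to a subsequence, we may assume that $\mathcal R(u_j,\tau_j)$ holds with sets $\Omega_j$ and $\sum\tau_j<\infty$. Apply \eqref{transport} to the indicator of the complement of $\Omega_j$, and sum over $j$. We find that almost every $x$ lies in $\Omega_j$ for all large $j$ and satisfies
\[
u_j^{-1}\mu\big(B(x,t\rho_x(u_j))\setminus\Omega_j\big)\to0\qquad\text{for every }t>0 .
\]
For such $x$, the sequence $\mu_{x,u_j}$ is relatively compact, by \eqref{balls}. If $\nu$ is one of its limits, then the origin and every point of the support of $\nu$ are limits of rescaled points of $\Omega_j$. So $\nu\in\mathcal U$, again by \eqref{balls}. In particular $\mathcal U$ is not empty, which forces $d\le D$. Along a further subsequence, the law of $\mu_{x,u_j}$ under $\mu(dx)$ converges to a law $\Pi$ on $\mathcal U$.

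The bounded function $(\nu,t)\mapsto\beta_\nu(0,t)$ is continuous at every point of $\mathcal U\times(0,\infty)$. Also $\rho_x(e^{d\ell}u_j)/\rho_x(u_j)\to e^\ell$ in measure. So \eqref{Ilim}, applied at $u=e^{d\ell}u_j$, gives
\[
\int\frac1\ell\int_0^\ell\beta_\nu(0,e^h)^2\,dh\,\Pi(d\nu)\le C\sqrt{D/\ell}.
\]
Letting $\ell\to\infty$, we get $\beta_{\nu_\infty}(0,1)=0$ for $\Pi$-almost every $\nu$. The support of $\nu_\infty$ is invariant under dilations, so it lies in a $d$-dimensional subspace. By differentiation of measures, $\nu_\infty$ is bounded above by the normalized Lebesgue measure of that subspace. The two measures give the same mass to every ball $B(0,t)$, so they are equal. By Preiss's theorem, $\Pi(\mathcal F_d)=1$. As the sequence $u_j$ was arbitrary, (c) follows.
\end{proof}

\begin{proof}[End of the proof]
Assume (c). For each $t>0$, $u^{-1}\mu(B(x,t\rho_x(u)))\to t^d$ in measure. By inversion, $\rho_x(vu)/\rho_x(u)\to v^{1/d}$ in measure for each $v>0$. This is (b) with $c=1/d$. Finally, (b) implies (a) by Theorem \ref{t3}(i).
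\end{proof}

\section{Examples}\label{sec3}

\subsection{A Cantor set that imitates a plane}
We prove Theorem \ref{t2}(ii). Let $D\ge8$, and extend the standard basis of $\R^D$ periodically by $e_{j+D}=e_j$. Let $\mu$ be the law of
\[
Z=\sum_{j\ge1}2^{-j/2}\xi_je_j,
\]
where the $\xi_j$ are independent and uniform on $\{0,1\}$. For two such points $Z,Z'$, put $U=\sum_j2^{-j}|\xi_j-\xi_j'|$. If they are independent then, given the digits of $Z$, the variable $U$ is uniform on $(0,1)$.

Let $i$ be the first index at which the digits differ, so that $U\ge2^{-i}$. The terms of $Z-Z'$ with $i\le j<i+D$ are orthogonal. The norm of their sum differs from $\sqrt U$ by at most $\sqrt2\cdot2^{-(i+D)/2}$, and from $|Z-Z'|$ by at most $\sum_{j\ge i+D}2^{-j/2}$. Hence
\begin{equation}\label{ex}
\big|\,|Z-Z'|-\sqrt U\,\big|\le5\cdot2^{-D/2}\sqrt U\le\tfrac12\sqrt U .
\end{equation}
It follows that $\mu$ has no atoms, that $\mu(B(x,r))\le4r^2$ on the support, and that
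\[
S_{n,k}=\tfrac12\log(U_{k+1,n}/U_{1,n})+O(2^{-D/2}),
\]
with an absolute constant. The logarithm has distribution function $H$, and $H'\le1$. So $\Delta_n(1/2)\le C_02^{-D/2}$.

Now let $x$ be in the support and $r\le1$. Let $i$ be the least integer with $\frac32\,2^{-(i-1)/2}\le r$, so that $2^{-i}\asymp r^2$. By \eqref{ex}, the points sharing their first $i-1$ digits with $x$ lie in $B(x,r)$. They carry a proportion of its mass that is bounded below by an absolute constant. Conditionally on this set, the covariance matrix of $Z$ is $\frac14\sum_{j\ge i}2^{-j}e_je_j^T$. It has three eigenvalues at least $2^{-i-4}$. The conditional mean square distance to any affine plane of dimension two is therefore at least $2^{-i-4}$. This gives $\beta_\mu(x,r)\ge\beta_0$. \qed

\subsection{Comments}

\noindent 1) Let $\mu$ be the natural measure on the middle third Cantor set, and let $c=\log3/\log2$. Then $V_x(s)-cs$ is uniformly bounded for $s\ge1$ and $x$ in the support. So $T_n\to c$ in probability for every sequence satisfying (K), as in the example of \cite{Lo}. By Corollary \ref{c3}, \eqref{law} fails for every $k$ and every norming, in spite of the averaging over $Z_0$.

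\smallskip
\noindent 2) The ambient dimension must be finite. For every real $d\ge1$ there is a curve $\gamma$ in Hilbert space with $|\gamma(t)-\gamma(t')|=|t-t'|^{1/d}$; see Schoenberg \cite{Sch}. The image under $\gamma$ of the uniform law on $[0,1]$ satisfies (Ac) with $c=1/d$ at each point of its support. Hence it satisfies \eqref{law}.

\section{Conclusions}\label{sec4}

For distances in an independent sample from an atomless law on $\R^D$, the shape of the limit law of one de Haan--Resnick statistic, with $k$ fixed, decides whether that law is asymptotically flat. When the classical shape appears, the exponent converges and its limit is an integer. Thus the model fitted by the two nearest neighbour method is never asymptotically exact with a fractional exponent. In a space of high dimension, however, a very good fit is weak evidence of flatness: for $d=2$ the accuracy needed is exponential in $D$.

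The flatness obtained is flatness in measure, and we do not claim rectifiability. We also do not know whether exponential accuracy is needed for the integrality statement of Theorem \ref{t2}(i), since the measure of Section \ref{sec3} has exponent $2$.

\end{document}
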